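# Near-Minimax Rates for Every Oblivious Reward-Delay Pattern in Many-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a coarse correlated equilibrium (CCE) of a general-sum Markov game can be learned in $K$ episodes when every agent has its own sequence of reward delays. The delays are arbitrary and may be infinite, but they do not depend on the play. We attach to each delay pattern an *effective number of episodes* $K_{\rm eff}\le K$.

We give an algorithm that does not know the pattern and reaches CCE-gap $\tilde{\mathcal O}(\sqrt{H^5SA/K_{\rm eff}})$, where $H$ is the horizon, $S$ is the number of states and $A$ bounds the number of actions of one agent. It uses shared randomness and one scalar sum per episode, which depends only on arrival times. Conversely, fix any pattern and let each of its delay sequences be shared by a sufficiently large (polynomial) number of agents. Then every algorithm has CCE-gap $\Omega(K_{\rm eff}^{-1/2})$ on some game, even if it is centralized and knows the pattern. So for such populations and fixed $H,S,A$, the minimax rate of every pattern is $K_{\rm eff}^{-1/2}$ up to logarithmic factors.

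**Keywords:** Reward Delays, Markov Games, Coarse Correlated Equilibrium, Minimax Rates

## 1. Introduction

In applications of multi-agent reinforcement learning (MARL), rewards often arrive late, reach different agents at different times, or are lost. Zhang, Zhang, Gu and Li (2023) gave the first convergence rates for general-sum Markov games under time-varying reward delays. For bounded delays, their variant of V-learning reaches CCE-gap $\tilde{\mathcal O}(H^3\sqrt{S\mathcal T_K}/K+H^3\sqrt{SA/K})$, where $\mathcal T_K$ measures total delay. A skipping scheme extends this to infinite delays when the number of outstanding rewards is bounded. They asked for lower bounds, and for weaker conditions on infinite delays.

Both problems are part of one question: *given the delays of all agents, what accuracy is achievable?* Existing bounds use summaries such as the total delay, the number of outstanding rewards, or the mean and quantiles of the delay (Zhang et al., 2023; Yang et al., 2023; Esposito et al., 2026).

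Such summaries cannot answer the question. Take two large groups of agents, each of which loses half of its rewards and receives the rest at once. If one group loses the odd episodes and the other loses the even ones, we will see that the rate $\tilde{\mathcal O}(K^{-1/2})$ is achievable. If one group loses the first half and the other loses the second half, no algorithm can guarantee a gap below a constant. Yet every agent has the same multiset of delays in the two cases.

**Our Contributions.** We answer the question for large populations and for delays that do not depend on the play.

- We define the effective number of episodes $K_{\rm eff}$ of a delay pattern (Definition 1). It depends on how the feedback of different agents interleaves.
- We give an algorithm with CCE-gap $\tilde{\mathcal O}(\sqrt{H^5SA/K_{\rm eff}})$ for every pattern and any number of agents (Theorem 1). It needs no bound on the delays or on the number of lost rewards. The agents share randomness and timing information, but not rewards, actions or policies.
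- We prove a lower bound $\Omega(K_{\rm eff}^{-1/2})$ for every pattern, provided each delay sequence is shared by enough agents (Theorem 2 and Corollary 1). It holds with one state, two actions per agent and deterministic rewards.

Section 6 draws several consequences. The gap tends to zero as soon as every agent receives infinitely many rewards. For constant delay $d$ and many agents, the order $\sqrt{d/K}$ cannot be improved. Waiting for all agents before each update can leave only about $\sqrt{K_{\rm eff}}$ updates.

The two bounds match in their dependence on the delays. We do not claim that the factors in $H$, $S$ and $A$ are optimal. Related work and complete proofs are in the appendix.

## 2. Problem Setup & Preliminary

### 2.1 Markov Games with Delay Patterns

An episodic Markov game has $M$ agents, horizon $H$, $S$ states, and action sets $\mathcal A_m$ of size at most $A$. It has transitions $\mathbb P_h(\cdot|s,\boldsymbol a)$, deterministic rewards $r_{m,h}(s,\boldsymbol a)\in[0,1]$ and a fixed initial state $s_1$. Each agent observes the states and its own actions immediately. We write $[i]=\{1,\dots,i\}$, and $\lesssim$ hides absolute constants.

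**Delay patterns:** Agent $m$ receives its $H$ rewards of episode $k$, with their time stamps, at the end of episode $k+d_m^k$. The *pattern* is the array of all $d^k_m\in\{0,1,\dots\}\cup\{\infty\}$.

**Assumption 1.** *The pattern is fixed before the play begins.*

Random delays that are independent of the play are covered by conditioning. Zhang et al. (2023) let the delay depend on the step and the state. The two models coincide when $H=S=1$, and Section 6 shows that our upper bound covers their bounded-delay case. We do not treat unbounded state-dependent delays. Some restriction is needed there, since the rewards of one state could always be lost.

**Blind pairs:** For $k\le t$, let
$$N_m(k,t)=\big|\{i\ge k:\ i+d_m^i<t\}\big|.$$
This counts the episodes, from $k$ on, whose rewards agent $m$ has when episode $t$ begins. For an integer $\nu\ge1$, the pair $k,t$ is *$\nu$-blind* for $m$ if $N_m(k,t)<\nu$. We then write both $k\sim_m^\nu t$ and $t\sim_m^\nu k$. Every pair $k,k$ is blind. If a pair is blind, so is every pair between its endpoints.

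For nonnegative $u,w\in\mathbb R^K$, put
$$\mathcal E^\nu_m(u,w)=\sum_{k\sim^\nu_m t}u_kw_t,\qquad \mathcal E_m^\nu(w)=\mathcal E_m^\nu(w,w).$$

**Definition 1 (Effective number of episodes).** *With $w$ ranging over distributions on $[K]$,*
$$K_\nu=\Big(\min_w\max_{m\in[M]}\mathcal E^\nu_m(w)\Big)^{-1},\qquad K_{\rm eff}=K_1 .$$

Thus $\mathcal E^1_m(w)$ is the probability that agent $m$ completes no round trip between two episodes drawn independently from $w$. The same $w$ must serve all agents. We always have $1\le K_{\rm eff}\le K$, and $K_{\rm eff}=K$ when there are no delays.

**Blocks:** Fix $m$ and $\nu$. Split $[K]$ greedily into intervals, called *$\nu$-blocks*. Each block extends from its first episode to the last episode that is $\nu$-blind with it. Let $\|w\|_{m,\nu}^2=\sum_I w(I)^2$, where $I$ ranges over the blocks and $w(I)=\sum_{k\in I}w_k$.

**Lemma 1.** *For nonnegative $u,w$ we have $\|w\|^2_{m,\nu}\le\mathcal E_m^\nu(w)$ and $\mathcal E_m^\nu(u,w)\le3\|u\|_{m,\nu}\|w\|_{m,\nu}$. Moreover $K_{\rm eff}/(3\nu)\le K_\nu\le K_{\rm eff}$.*

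In particular, a convex program computes $K_{\rm eff}$ within a factor of 3.

### 2.2 Learning Objective

A joint policy $\pi$ may depend on the history and on a shared random seed. Let $V^\pi_{m}$ be the expected total reward of agent $m$ from $s_1$. Let $V_m^{\dagger,\pi_{-m}}$ be the largest value that $m$ can obtain by deviating to a history-dependent policy that does not see the seed. After $K$ episodes the agents output a policy $\pi$, and they aim to minimize
$$\text{CCE-gap}(\pi)=\max_{m\in[M]}\big(V_m^{\dagger,\pi_{-m}}-V_m^\pi\big).$$

## 3. Clocked V-Learning with Replay

The algorithm has a training part and an output part. It builds on stage-based V-learning (Mao et al., 2022) and adds two mechanisms. A *common clock* decides when policies are updated. *Replay* of older policies lets each agent make up for missing rewards.

Training consists of *runs* with targets $T=1,2,4,\dots$. Each run starts from scratch and ends with the episode of its $T$-th update. The output is built from the last run that finishes within the $K$ episodes. Given a confidence level $\delta$, a run uses
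$$\Lambda=2+\ln M,\quad \Gamma=2+2\ln T,\quad \iota=\ln\frac{8MHSAT^2}{\delta},\quad \eta=\min\Big\{1,\sqrt{\frac{SH\iota}{\Lambda T}}\Big\}.$$
Note that $\Lambda,\Gamma,\ln A\le\iota$.

### 3.1 The Training Algorithm

A run has three processes: 'Clock', 'Sampling' and 'Learning'.

**Clock.** Update episodes are called *ticks*, and the $j$-th tick is episode $t_j$. Tick $j$ is *settled* for agent $m$ at episode $k$ if $N_m(t_j,k)\ge A$. Let $b_m(k)$ be one plus the number of earlier ticks that are not settled for $m$ at $k$. Let $B_m$ be the sum of $b_m(t_j)$ over the ticks so far. Episode $k$ becomes a tick if and only if
$$\sum_{m=1}^M e^{B_m/(2T)}\big(b_m(k)-2\big)\le0. \tag{1}$$
The ticks settled at episode $t_j$ are $1,\dots,c_m(j)$, where $c_m(j)=j-b_m(t_j)$. At tick $j$, each agent computes a Markov policy $\pi_m^j$. Their product is $\pi^j$.

**Sampling.** Let $\tau(k)$ be the number of ticks up to and including episode $k$. Put $p(1)=1/2$, and $p(i)=1/(\Gamma i)$ for $2\le i\le T$. These numbers sum to at most one. The agents draw a shared index $J_k$ with
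$$\Pr(J_k=j)=p_{k,j}:=p(\tau(k)-j+1),\qquad j\in[\tau(k)],$$
and play $\pi^{J_k}$ for the whole episode. With the remaining probability, $J_k=\infty$ and they play $\pi^{\tau(k)}$.

**Learning.** Tick $j$ *visits* $(h,s)$ if $J_{t_j}=j$ and the state at step $h$ of episode $t_j$ is $s$. Let $\chi_h^j(s)$ indicate this event.

For each $(h,s)$, the ticks are split into consecutive intervals called *stages*. A stage $G$ ends with the tick that makes its $\kappa_G$-th visit to $(h,s)$, and it is then *complete*. The first quota $\kappa_G$ is $H$, and a quota $\kappa$ is followed by $\lfloor(1+1/H)\kappa\rfloor$. All agents see the same stages.

We work with losses $1-r$. Agent $m$ keeps optimistic estimates $W^j_{m,h}(s)\in[0,H-h+1]$ of its remaining loss, with $W^j_{m,H+1}=0$. Let $\mathcal F_{m,j}$ consist of the $A$ episodes $k\ge t_j$ whose rewards reach $m$ first, with ties broken by index. For $k\in\mathcal F_{m,j}$, define
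$$X^{j,k}_{m,h}(s,a)=\frac{\mathbb I\{J_k=j,\ s_h^k=s,\ a^k_{m,h}=a\}}{A\,p_{k,j}\,\pi^j_{m,h}(a|s)+\eta}\cdot\frac{1-r^k_{m,h}+W^j_{m,h+1}(s^k_{h+1})}{H}. \tag{2}$$
For a stage $G$ of $(h,s)$, let
$$\hat L_m(G,c;a)=\sum_{j\in G,\ j\le c}\ \sum_{k\in\mathcal F_{m,j}}X_{m,h}^{j,k}(s,a).$$

If $j$ lies in stage $G$ of $(h,s)$, the policy is
$$\pi^j_{m,h}(a|s)\propto\exp\big(-\eta\hat L_m(G,c_m(j);a)\big). \tag{3}$$
If $G$ is the first stage, then $W^j_{m,h}(s)=0$. Otherwise let $G'$ be the preceding stage. Then $W^j_{m,h}(s)$ is the projection onto $[0,H-h+1]$ of
$$\frac H{\kappa_{G'}}\Big(\frac12\min_a\hat L_m(G',c_m(j);a)-\eta\kappa_{G'}-\frac{3\iota}\eta\Big). \tag{4}$$
Both formulas use only settled ticks, so they can be evaluated when episode $t_j$ begins.

> **Algorithm 1: One training run for agent $m$**
>
> Set $B_m=0$ and $j=0$. For each episode $k$, until $T$ ticks have been played:
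> 1. Compute $b_m(k)$ and take part in the sum (1).
> 2. If (1) holds, set $j\leftarrow j+1$, $t_j\leftarrow k$ and $B_m\leftarrow B_m+b_m(k)$. Then compute $\pi_m^j$ and $W_m^j$ from (3) and (4).
> 3. Draw the shared index $J_k$ and play the corresponding policy.
> 4. Store the trajectory and any rewards that arrive.

**Discussion: the roles of the clock and of replay.** Rule (1) lets the clock run ahead of an agent for a while. The weight of that agent grows with its accumulated lag, until it can stop the clock alone.

An agent that has fallen $g$ ticks behind must evaluate $g$ policies that are no longer current. Each of them is replayed with probability at least $1/(\Gamma g)$. Hence any $A$ fresh arrivals give nearly unbiased estimates for all $g$ ticks, at a variance cost of order $\Gamma g^2$. The clock has already charged the agent about $g^2/2$ for this lag.

The sum (1) depends only on arrival times. If the pattern is known in advance, training needs shared randomness but no communication.

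### 3.2 Execution of the Output Policy

> **Algorithm 2: Output policy**
>
> Draw $j$ uniformly from $[T]$. For $h=1,\dots,H$:
> 1. Observe $s_h$. Unless $j$ lies in the first stage of $(h,s_h)$, replace $j$ by a uniformly random tick among those that visited $(h,s_h)$ in the preceding stage.
> 2. Each agent $m$ draws its action from $\pi^j_{m,h}(\cdot|s_h)$.

The draws of $j$ are shared, and the draws of actions are private.

## 4. Performance Guarantee and Proof Sketch

**Theorem 1.** *Let Assumption 1 hold. Let $K\ge1$, $\delta\in(0,1)$ and $\iota_0=\ln(2MHSAK_{\rm eff}/\delta)$. With probability at least $1-\delta$, the output policy satisfies*
$$\text{CCE-gap}(\pi)\lesssim\sqrt{\frac{H^5S\,\iota_0^5}{K_A}}\lesssim\sqrt{\frac{H^5SA\,\iota_0^5}{K_{\rm eff}}}.$$

Here $K_A$ is $K_\nu$ with $\nu=A$. The number $K$ does not appear even inside the logarithm. So the bound remains useful when $K_{\rm eff}$ is far smaller than $K$.

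### 4.1 Proof Sketch of Theorem 1

**STEP 1: The clock is nearly optimal.** The clock knows neither the future delays nor the optimal weights in Definition 1. A primal-dual argument shows that this costs only a factor $\Lambda$.

**Lemma 2.** *In every run, $B_m\le2\Lambda T$ for all $m$. The target of the last finished run satisfies $K_A/\Lambda\lesssim T\le4\Lambda K_A$.*

From now on, consider the last finished run, and let $B_m$ denote its final value. Lemmas 3–5 hold together, for all $m$ and $h$, with probability at least $1-\delta$.

**STEP 2: Bound the regret of the stages.** Let
$$\ell^j_{m,h}(s,a)=\frac1H\,\mathbb E\big[1-r_{m,h}(s,\boldsymbol a)+W^j_{m,h+1}(s')\big]\in[0,1],$$
where $m$ plays $a$, the others follow $\pi^j$, and $s'\sim\mathbb P_h(\cdot|s,\boldsymbol a)$. For a stage $G$ of $(h,s)$, define
$$R_m(G)=\max_{0\le c\le c_m(T)}\Big[\sum_{j\in G,\ j\le c}\chi_h^j(s)\big\langle\pi^j_{m,h}(\cdot|s),\ell^j_{m,h}(s,\cdot)\big\rangle-\frac12\min_a\hat L_m(G,c;a)\Big]\ge0 .$$

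**Lemma 3.** *Summed over the complete stages of all states at step $h$, we have $\sum_GR_m(G)\lesssim\Gamma(SH\iota/\eta+\eta B_m)$.*

The difficulty is that replay mixes up the order in which ticks are sampled. We use two filtrations. Bias is controlled in real time, and the drift of the policies is controlled in tick order.

**STEP 3: Optimism.** Suppose Algorithm 2 enters step $h$ in state $s$ with index $j$. Let $U^{\dagger,j}_{m,h}(s)$ be the smallest expected remaining loss of a deviating agent $m$ who is told the index at the start of each step, before it is redrawn.

**Lemma 4.** *$W^j_{m,h}(s)\le U^{\dagger,j}_{m,h}(s)$ for all $j$ and $s$.*

Unsettled ticks count as zero loss in (4). Optimism therefore holds however different the agents' information is.

**STEP 4: Bound the CCE-gap.**

**Lemma 5.** *$V_m^{\dagger,\pi_{-m}}-V^\pi_m\lesssim H^2\Gamma(SH\iota/\eta+\eta B_m)/T$.*

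Theorem 1 follows by substituting Lemma 2 and the value of $\eta$.

## 5. A Lower Bound for Every Pattern

### 5.1 The Hard Games

Each agent has one hidden random sign for each of its 1-blocks. Every joint action has a *level*, which is an episode index. An agent is rewarded for matching its sign on the block that contains the level.

If the agents that share a block match their signs too well, the level moves past that block. This has two effects. First, the agents can never profit, on average, from the signs at the current level. Second, the learner cannot push the level beyond the current episode, because the necessary signs have not arrived.

The output policy induces a distribution $w$ on levels. By playing the better constant action, agent $m$ earns about $\|w\|_{m,1}$ above the baseline. So the learner is forced to solve the minimization in Definition 1.

### 5.2 The Minimax Rate

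The lower bound involves the $n$ worst agents in place of the single worst one. For $n\le M$, let
$$\rho_n=\min_w\ \max_{\mathcal N\subseteq[M],\,|\mathcal N|=n}\ \frac1n\sum_{m\in\mathcal N}\sqrt{\mathcal E^1_m(w)} .$$
Then $K^{-1/2}\le\rho_n\le\rho_1=K_{\rm eff}^{-1/2}$. Let $M_0$ be the number of distinct delay sequences, and let $Q=\min\{M_0,K^2\}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix a pattern and an integer $n\le M$ with $n\ge CQ\rho_n^{-2}\ln(2K)$. There is a distribution over games with $H=S=1$, $A=2$ and deterministic rewards on which every algorithm has*
$$\text{CCE-gap}(\pi)\ge\rho_n/30$$
*with probability at least $0.99$. The algorithm may be randomized and centralized, may know the pattern, and may output any distribution over joint actions.*

If every delay sequence is shared by at least $n$ agents, then $\rho_n=\rho_1$. Copying agents does not change $K_{\rm eff}$. Larger $H,S,A$ are obtained by padding with zero rewards, unused states and duplicate actions. Together with Theorem 1, this gives the following.

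**Corollary 1.** *Take any pattern with $M$ agents, and replace each agent by $\lceil CMK_{\rm eff}\ln(2K)\rceil$ agents with the same delays. For any $H,S\ge1$ and $A\ge2$, let $\epsilon^*$ be the infimum of the CCE-gaps that an algorithm can guarantee on all games with probability $2/3$. Then*
$$\frac1{30\sqrt{K_{\rm eff}}}\le\epsilon^*\le\sqrt{\frac{H^5SA}{K_{\rm eff}}}\cdot\operatorname{polylog}\big(MHSAK_{\rm eff}\ln(3K)\big).$$

Some condition on the population is necessary. In a one-step game with constant delay $d$, a centralized learner can try every joint action and find an exact CCE after $A^M+d$ episodes.

## 6. Examples

**Identical delays.** If all agents share one sequence, then $K_\nu$ equals the number of $\nu$-blocks. Lemma 1 and Cauchy–Schwarz give one inequality. Uniform weights on the first episodes of the blocks give the other.

For constant delay $d$, we get $K_\nu=\lceil K/(d+\nu)\rceil$. So the order $\sqrt{d/K}$, for $d\le K$, is unavoidable with many agents. Now suppose the delays are state-dependent but bounded by a known $d_{\max}$. Holding every reward until $d_{\max}$ episodes have passed makes the pattern constant. Theorem 1 then gives $\tilde{\mathcal O}(\sqrt{H^5S(A+d_{\max})/K})$, using shared randomness and no communication.

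For $d^k=k$, the 1-blocks start at $1,3,7,\dots$, so $K_{\rm eff}=\lfloor\log_2(K+1)\rfloor$. The rate is $(\log K)^{-1/2}$ up to powers of $\log\log K$. For normal-form games with these delays, Bistritz et al. (2022) obtained $\mathcal O(1/\log\log K)$.

**Total delay.** Let $e_m^t$ be the earliest episode whose rewards are outstanding at episode $t$, or $t$ if there is none. Then $\mathcal T=\max_m\sum_t(t-e^t_m)$ is the episode-level version of the measure of Zhang et al. (2023). If $k\le t$ is $A$-blind with $t$, then $k>e_m^t-A$. Uniform weights therefore give $1/K_A\le2A/K+2\mathcal T/K^2$, which recovers the form of their bound.

**Waiting for everyone.** Let $R_{\rm sync}$ be the largest length of a sequence $k_1<k_2<\dots$ in $[K]$ with $N_m(k_i,k_{i+1})\ge1$ for all $m$ and $i$. This is the number of updates possible if each one waits for fresh feedback to all agents. Then
$$R_{\rm sync}\le K_{\rm eff}\le R_{\rm sync}^2 .$$
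The first inequality uses uniform weights on the $k_i$. For the second, the greedy such sequence splits $[K]$ into at most $R_{\rm sync}$ intervals, each 1-blind for some agent. One of them has weight at least $1/R_{\rm sync}$.

For a fixed set of agents, it follows that $K_{\rm eff}\to\infty$ if and only if every agent receives infinitely many rewards. Under Assumption 1, this condition alone makes the bound in Theorem 1 tend to zero.

**Rotating outages.** Let $K=M^2$. Agent $m$ loses the rewards of the $m$-th window of $M$ episodes and receives all others at once. Then $R_{\rm sync}\le\sqrt K$, and every episode is lost by some agent. But each agent has at most $K+(M+1)^2\le5K$ ordered 1-blind pairs, so $K_{\rm eff}\ge K/5$. The delay-free order $K^{-1/2}$ survives.

**Random delays.** Let the delays of each agent be i.i.d. with distribution function $F$, possibly with mass at $\infty$. Put $\phi(D)=\sum_{i=0}^{D-1}F(i)$, which is the mean of $N_m(k,k+D)$. Let $D_A=\min\{D:\phi(D)\ge A\}$.

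Since $F$ is nondecreasing, $\phi(rD_A)\ge rA$ for every positive integer $r$. Take $r=\lceil8\ln(2MK/\delta)\rceil$. By a Chernoff bound, with probability $1-\delta$ no pair at distance $rD_A$ is $A$-blind for any agent. Then $K_A\ge K/(rD_A)$, and the gap is $\tilde{\mathcal O}(\sqrt{H^5SD_A/K})$. Only the lower tail of the delay matters. For uniform delays on $\{0,\dots,d-1\}$, we have $D_A\lesssim A+\sqrt{Ad}$.

## 7. Conclusion

For oblivious delays and large populations, the single number $K_{\rm eff}$ determines how well a CCE can be learned, up to logarithms and polynomial factors in $H,S,A$. A common clock with replay attains this rate without knowing the delays. This paper leaves open the sharp factors in $H,S,A$ for each pattern, and the rate when only a few agents are slow. It also does not settle whether the timing sum (1) can be avoided.

## Appendix A. Related Work

**Delays in Markov games.** The problem and the rule of using feedback in its original order come from Zhang et al. (2023). Yang et al. (2023) treat i.i.d. delays that are common to all agents. For subexponential delays, their delay cost is additive and proportional to $M$ times the mean delay. Theorem 2, applied with constant delay $\sqrt K$, shows that this factor $M$ cannot be replaced by a polylogarithm.

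**Delays in repeated games.** Bistritz et al. (2022) showed that reweighting the rounds can give convergence to a CCE even when regret is linear. They use a prescribed nonincreasing weight sequence, and their work is the closest predecessor of Definition 1. Esposito et al. (2026) obtain fast rates under arbitrary delays with gradient feedback, for smooth zero-sum games and for smooth games with nonnegative social regret. They handle player-dependent delays by taking their maximum. In the rotating-outage example, this maximum is always infinite. We know of no earlier upper and lower bounds for CCE learning that match pattern by pattern.

**Techniques.** V-learning is due to Jin et al. (2021) and Song et al. (2022), and its stage-based form to Mao et al. (2022). Algorithm 2 is a certified policy in the sense of Bai et al. (2020). The term $\eta$ in (2) is implicit exploration, analyzed as in Neu (2015). The comparison with an undelayed learner follows György and Joulani (2021). Cui et al. (2023) replay old policies for a different purpose, namely exploration.

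The potential behind (1) is standard in online packing (Awerbuch et al., 1993). Blind pairs are related to the age of information (Kaul et al., 2012). For one agent, Definition 1 is the quadratic program of Motzkin and Straus (1965). Hidden random vectors that can be discovered only in sequence are the usual tool for parallel optimization lower bounds (Nemirovski, 1994; Diakonikolas and Guzmán, 2019).

## Appendix B. Notations and Basic Lemmas

**Proof of Lemma 1.** All pairs inside a block are blind, which gives the first inequality. The first episodes of consecutive blocks are not blind. So a blind pair lies in one block or in two adjacent blocks, and Cauchy–Schwarz gives the second inequality.

A 1-blind pair is $\nu$-blind, so $K_\nu\le K_1$. Every 1-block except the last contains an episode whose rewards arrive before the next block begins. Hence the 1-blocks of a $\nu$-blind pair have indices differing by at most $\nu$. It follows that $\mathcal E^\nu_m(w)\le(2\nu+1)\|w\|_{m,1}^2\le3\nu\,\mathcal E^1_m(w)$. ∎

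**Lemma 6.** *Let $(Z_i)$ be a finite adapted sequence of bounded nonnegative variables, and let $\mathbb E_i$ denote expectation given the past. Each of the following holds with probability at least $1-e^{-\iota}$.*

*(a) $\sum_i(\mathbb E_iZ_i-Z_i)\le\iota/\eta+\frac\eta2\sum_i\mathbb E_iZ_i^2$.*

*(b) If $Z_i\le1/\eta$, then $\sum_i(Z_i-\mathbb E_iZ_i)\le\iota/\eta+\eta\sum_i\mathbb E_iZ_i^2$. In particular, $\sum_iZ_i\le2\sum_i\mathbb E_iZ_i+\iota/\eta$.*

**Proof.** Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $e^x\le1+x+x^2$ for $x\le1$, with $x=\eta Z_i$. Apply Markov's inequality to the resulting exponential supermartingales. ∎

**Conventions for Lemmas 3–5.** We fix agent $m$ and drop it from the notation. We write $b_j=b_m(t_j)$ and $B=B_m$, so $B\ge T$. We set $\mathcal F_j=\emptyset$ for $j>c(T)$, since these sets are never used.

By Assumption 1, the runs, the ticks, the numbers $c(j)$ and $p_{k,j}$, and the sets $\mathcal F_j$ are all deterministic. The policy $\pi^j$, the estimates $W^j$ and the stages containing $j$ are determined before episode $t_j$ is played.

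Let $q_h^j(s)$ be the probability that $\pi^j$ is in state $s$ at step $h$. Given the episodes before $t_j$, the indicator $\chi_h^j(s)$ has mean $q_h^j(s)/2$.

Let $g_j=|\{j'\ge j:c(j')<j\}|$, which is at least 1. If $k\in\mathcal F_j$, then $t_j\le k<t_{j+g_j}$. Therefore
$$\sum_jg_j=\sum_jb_j=B,\qquad p_{k,j}\ge\frac1{\Gamma g_j}\quad\text{for }k\in\mathcal F_j. \tag{5}$$

Quotas grow by a factor of at least $1+1/(2H)$. So each $(h,s)$ has at most $1+3H\ln T\le2H\Gamma$ complete stages.

The proofs use two concentration events for each choice of $(m,h,s,a)$ and stage number. They use two more for each choice of $(m,h,s,c)$ and stage number, and at most four for each $(m,h)$. This makes at most $8MHSAT^2$ events, each failing with probability at most $e^{-\iota}$. We assume that all of them hold.

## Appendix C. Proof of the Performance Guarantee

### C.1 Step One: Proof of Lemma 2

Let $\Phi=\sum_me^{B_m/(2T)}$, which starts at $M$. Since $b_m(k)\le T$, we have $e^{b_m(k)/(2T)}\le1+b_m(k)/T$. By (1), a tick multiplies $\Phi$ by at most $1+2/T$. Hence $M\le\Phi\le e^2M$ throughout the run, and $B_m\le2\Lambda T$.

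Consider a run, finished or not, that occupies an interval $\mathcal P\subseteq[K]$. Let $u$ be the indicator vector of its ticks. Then
$$\mathcal E_m^A(u)\le2B_m\le4\Lambda T. \tag{6}$$
For a finished run, taking $w=u/T$ in Definition 1 gives $T\le4\Lambda K_A$.

Let $\lambda_m$ be the final value of $e^{B_m/(2T)}/\Phi$. At any earlier time this ratio is at most $e^2\lambda_m$. We claim that every $k\in\mathcal P$ satisfies
$$1\le e^2\sum_m\lambda_m\,\big|\{j:t_j\sim_m^Ak\}\big| .$$
If $k$ is a tick, this holds because $k\sim^A_mk$. Otherwise (1) fails at $k$. Then the average of $b_m(k)-1$ under the current weights exceeds one, and the claim follows.

Let $w$ attain $K_A$. Multiply the claim by $w_k$ and sum over $\mathcal P$. By Lemma 1 and (6),
$$w(\mathcal P)\le e^2\sum_m\lambda_m\mathcal E_m^A(u,w)\le6e^2\sqrt{\Lambda T/K_A}.$$

The first run finishes in episode 1. If the last finished run has target $T$, then runs with targets $1,2,4,\dots,2T$ cover $[K]$. Summing the geometric series gives $1\lesssim\sqrt{\Lambda T/K_A}$. ∎

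### C.2 Step Two: Proof of Lemma 3

Fix $h$, a state $s$, a stage $G$ of $(h,s)$ specified by its number, and $c\le c(T)$. We suppress $h$ and $s$. Until (9), sums run over $j\in G$ with $j\le c$, and over $k\in\mathcal F_j$.

*From visits to probabilities.* Lemma 6(b) gives
$$\sum_j\chi^j\langle\pi^j,\ell^j\rangle\le\frac12\sum_jq^j\langle\pi^j,\ell^j\rangle+\frac\iota\eta+\frac\eta2\sum_jq^j. \tag{7}$$

*From probabilities to estimates.* Condition on the episodes before $k$, and write $p=p_{k,j}$. By (2),
$$\mathbb E\langle\pi^j,X^{j,k}\rangle=\frac{q^j}A\sum_a\pi^j(a)\ell^j(a)\Big(1-\frac\eta{Ap\pi^j(a)+\eta}\Big)\ge\frac{q^j}A\Big(\langle\pi^j,\ell^j\rangle-\frac\eta p\Big).$$
Also $\mathbb E\langle\pi^j,X^{j,k}\rangle^2\le q^j/(A^2p)$.

Apply Lemma 6(a) in real time to $Z_k=\sum_{j:\,k\in\mathcal F_j}\langle\pi^j,X^{j,k}\rangle$. At most one term of $Z_k$ is nonzero, so the second moments add. Using $|\mathcal F_j|=A$ and (5), we get
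$$\sum_jq^j\langle\pi^j,\ell^j\rangle\le\sum_{j,k}\langle\pi^j,X^{j,k}\rangle+\frac\iota\eta+2\eta\Gamma\sum_jq^jg_j. \tag{8}$$

*Regret on the estimates.* Order the pairs $(j,k)$ lexicographically. Let $P^{j,k}$ be the sum of $X^{j',k'}$ over the pairs before $(j,k)$ with $j'\in G$ and $j'>c(j)$. Define
$$\tilde\pi^{j,k}(a)\propto\pi^j(a)\exp\big(-\eta P^{j,k}(a)-\eta X^{j,k}(a)\big).$$
These are the exponential weights of all estimates of the stage up to and including $(j,k)$.

The function $\Psi(x)=-\frac1\eta\ln\sum_ae^{-\eta x_a}$ is concave, and its gradient is the exponential-weights distribution. So adding $X^{j,k}$ to the cumulative estimate raises $\Psi$ by at least $\langle\tilde\pi^{j,k},X^{j,k}\rangle$. Summing gives
$$\sum_{j,k}\langle\tilde\pi^{j,k},X^{j,k}\rangle\le\min_a\hat L(G,c;a)+\frac{\ln A}\eta .$$

The normalizer of $\tilde\pi^{j,k}$ is at most one. Hence $\pi^j-\tilde\pi^{j,k}\le\pi^j\min\{1,\eta P^{j,k}+\eta X^{j,k}\}$ in each coordinate. Therefore
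$$\sum_{j,k}\langle\pi^j,X^{j,k}\rangle\le\min_a\hat L(G,c;a)+\frac\iota\eta+\sum_{j,k}Y^{j,k}(s), \tag{9}$$
where
$$Y^{j,k}(s)=\sum_a\pi^j(a|s)X^{j,k}(s,a)\min\{1,\eta P^{j,k}(s,a)+\eta X^{j,k}(s,a)\}.$$

Combining (7)–(9) and maximizing over $c$ gives
$$R(G)\le\frac{2\iota}\eta+2\eta\Gamma\sum_{j\in G}q^j(s)g_j+\sum_{j\in G}\sum_{k\in\mathcal F_j}Y^{j,k}(s).$$
Now sum over the at most $2SH\Gamma$ complete stages. Since $\sum_sq^j(s)=1$, the lemma follows from (5) and Lemma 7 below. ∎

#### Supporting Details

**Lemma 7.** *Let $Y^{j,k}=\sum_sY^{j,k}(s)$. With probability at least $1-2e^{-\iota}$, we have $\sum_{j\in[T]}\sum_{k\in\mathcal F_j}Y^{j,k}\lesssim\eta\Gamma B+\iota/\eta$.*

**Proof.** Write the trajectory of episode $k$ as a function of the policy played and an independent seed $\xi_k$. Since the ticks are deterministic, all the variables $J_k$ and $\xi_k$ are independent.

Go through all pairs of a tick $j$ and an episode $k$ of the run, in lexicographic order. At step $(j,k)$, reveal whether $J_k=j$, and if so reveal $\xi_k$. By induction on $j$, the steps with first coordinate below $j$ determine $\pi^j$ and $W^j$ for all agents, as well as the stages containing $j$. This uses $c_{m'}(j)<j$ for every agent $m'$.

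Let $k\in\mathcal F_j$. Before step $(j,k)$, either $J_k<j$ is known, or all that is known about $(J_k,\xi_k)$ is that $J_k\ge j$. The latter event has probability at least $\Pr(J_k=\tau(k))=1/2$. So $J_k=j$ has conditional probability at most $2p_{k,j}$. Writing $\mathbb E'$ for this conditional expectation, (2) and (5) give
$$\mathbb E'X^{j,k}(s,a)\le\frac{2q^j(s)}A,\qquad\mathbb E'\sum_{s,a}\pi^j(a|s)X^{j,k}(s,a)^2\le\frac{2\Gamma g_j}A. \tag{10}$$

The array $P^{j,k}$ is known before step $(j,k)$. Hence
$$\mathbb E'Y^{j,k}\le\frac2A\min\Big\{1,\ \eta\sum_{s,a}\pi^j(a|s)P^{j,k}(s,a)\Big\}+\frac{2\eta\Gamma g_j}A. \tag{11}$$

For $c<i$, let $\sigma^{i,c}(a|s)\propto\exp(-\eta\hat L(G,c;a))$, where $G$ is the stage of $(h,s)$ containing tick $i$. This distribution is known before every step with first coordinate $i$. If $c(j)<i\le j$, and $i$ and $j$ lie in the same stage of $(h,s)$, then $\sigma^{i,c(j)}(\cdot|s)=\pi^j(\cdot|s)$. So the second argument of the minimum in (11) is at most
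$$Z_j:=\eta\sum_{c(j)<i\le j}\ \sum_{k'\in\mathcal F_i}\ \sum_{s,a}\sigma^{i,c(j)}(a|s)X^{i,k'}(s,a).$$

Each array $X^{j,k}$ has at most one nonzero entry, and that entry is at most $1/\eta$. Thus $Y^{j,k}\le1/\eta$, and Lemma 6(b) gives
$$\sum_{j,k}Y^{j,k}\le4\sum_j\min\{1,Z_j\}+4\eta\Gamma B+\iota/\eta .$$

The ticks with $b_j>1/\eta$ contribute at most $\eta B$ to $\sum_j\min\{1,Z_j\}$. For the other ticks, regroup $\sum_jZ_j$ by the pair $(i,k')$. A given $i$ occurs for at most $\min\{g_i,1/\eta\}$ of these ticks $j$, because $j-i+1\le b_j\le1/\eta$.

The term of $(i,k')$ is therefore at most $1/\eta$. It is known after step $(i,k')$, and by (10) its conditional mean is at most $2\eta g_i/A$. By Lemma 6(b) and (5), these terms sum to at most $4\eta B+\iota/\eta$. ∎

### C.3 Step Three: Proof of Lemma 4

Fix $h,s,a$ and a stage $G$ of $(h,s)$. Let $\bar X^{j,k}$ be (2) without the $\eta$ in the denominator. Given the episodes before $k$, it has mean $q^j\ell^j(a)/A$.

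The second factor in (2) is at most one, and $z/(1+z)\le\ln(1+z)$ for $z\ge0$. Hence $e^{\eta X^{j,k}}\le1+\eta\bar X^{j,k}$. At most one $j$ contributes in each episode, so
$$\mathbb E\exp\Big(\eta\sum_{j\in G:\,k\in\mathcal F_j}X^{j,k}\Big)\le\exp\Big(\frac\eta A\sum_{j\in G:\,k\in\mathcal F_j}q^j\ell^j(a)\Big),$$
again given the episodes before $k$. Markov's inequality for the resulting supermartingale gives
$$\hat L(G,T;a)\le2x+\iota/\eta,\qquad\text{where } x=\frac12\sum_{j\in G}q^j\ell^j(a).$$

Let $z=\sum_{j\in G}\chi^j\ell^j(a)$, so that $z\le\kappa_G$. Lemma 6(a) gives $x-z\le\iota/\eta+\eta x/2$. Since $\eta\le1$, it follows that $x\le(1+\eta)(z+\iota/\eta)$. As $\hat L(G,c;a)$ is nondecreasing in $c$, every $c$ satisfies
$$\frac12\hat L(G,c;a)-\eta\kappa_G-\frac{3\iota}\eta\le\sum_{j\in G}\chi^j\ell^j(a). \tag{12}$$

We now use backward induction on $h$. If $j$ lies in the first stage, then $W_h^j(s)=0$ and the claim holds. Otherwise let $G$ be the preceding stage. The informed deviator faces an MDP with state $(s,j)$, so
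$$U_h^{\dagger,j}(s)=\min_a\frac1{\kappa_G}\sum_{i\in G}\chi_h^i(s)\,\mathbb E_{a,\pi^i_{-m}}\big[1-r_h+U_{h+1}^{\dagger,i}(s')\big]\ge\frac H{\kappa_G}\min_a\sum_{i\in G}\chi_h^i(s)\ell_h^i(s,a).$$
By (12), this is at least the quantity (4). It is also nonnegative, so it is at least $W_h^j(s)$. ∎

### C.4 Step Four: Proof of Lemma 5 and Theorem 1

Let $U_h^j(s)$ be the expected remaining loss of agent $m$ when all agents follow Algorithm 2 from $(h,s)$ with index $j$. Put
$$\Delta_h^j(s)=\max\{0,\,U_h^j(s)-W_h^j(s)\}\in[0,H],\qquad\hat\Delta_h=\sum_{j,s}\chi_h^j(s)\Delta_h^j(s).$$
The function $\Delta^j_h$ is determined before episode $t_j$.

Telling the deviator the index can only help it. Lemma 4 and Azuma's inequality therefore give
$$T\big(V_m^{\dagger,\pi_{-m}}-V_m^\pi\big)\le\sum_j\Delta_1^j(s_1)\le2\hat\Delta_1+H\sqrt{2T\iota}. \tag{13}$$

Let $j$ lie in the stage that follows a complete stage $G$ of $(h,s)$. Write $\mathbb E^i_s$ for the expectation over the next state when $\pi^i$ is played at $(h,s)$. Then
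$$U_h^j(s)=\frac1{\kappa_G}\sum_{i\in G}\chi_h^i(s)\Big(H\langle\pi^i,\ell^i\rangle+\mathbb E^i_s\big[U_{h+1}^i-W_{h+1}^i\big]\Big).$$

At most $\min\{\kappa_G,b_j\}$ of the visits $i\in G$ have $i>c(j)$. If (4) exceeds $H-h+1$, then $\Delta_h^j(s)=0$. Otherwise $W_h^j(s)$ is at least (4). In both cases,
$$\Delta_h^j(s)\le\frac H{\kappa_G}\Big(R(G)+\eta\kappa_G+\frac{3\iota}\eta\Big)+H\min\Big\{1,\frac{b_j}{\kappa_G}\Big\}+\frac1{\kappa_G}\sum_{i\in G}\chi_h^i(s)\,\mathbb E^i_s\Delta_{h+1}^i. \tag{14}$$

The stage after $G$ has at most $(1+1/H)\kappa_G\le2\kappa_G$ visits. Sum (14) over these visits, and then over all $s$ and $G$. Write $\Xi=\Gamma(SH\iota/\eta+\eta B)$.

- The first terms sum to $\mathcal O(H\Xi)$, by Lemma 3 and $\sum_G\kappa_G\le T\le B$.
- For the second terms, a stage $G$ with $\kappa_G\le1/\eta$ contributes at most $2H/\eta$. For the other stages, each visit $j$ contributes at most $H\eta b_j$. The total is $\mathcal O(H\Xi)$.
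- The third terms sum to at most $(1+1/H)\sum_{i,s}\chi_h^i(s)\mathbb E^i_s\Delta^i_{h+1}$. By Azuma's inequality, this is at most $(1+1/H)(\hat\Delta_{h+1}+H\sqrt{2T\iota})$.

Visits in first stages contribute at most $SH^2\le H\Xi$. Also $\sqrt{T\iota}\le\iota/\eta+\eta T\le\Xi$. Hence
$$\hat\Delta_h\le(1+1/H)\hat\Delta_{h+1}+\mathcal O(H\Xi),\qquad\hat\Delta_{H+1}=0 .$$
This gives $\hat\Delta_1\lesssim H^2\Xi$, and (13) proves Lemma 5.

To prove Theorem 1, substitute $B\le2\Lambda T$ and the value of $\eta$. We obtain
$$\text{CCE-gap}(\pi)\lesssim\Gamma\sqrt{H^5S\Lambda\iota/T}.$$
When $\eta=1$ this holds trivially, because the right side is at least $H$. By Lemma 2, $T\gtrsim K_A/\Lambda$ and $T\le4\Lambda K_{\rm eff}$. The second inequality gives $\Gamma,\Lambda\le\iota\lesssim\iota_0$. This proves the first bound of the theorem, and Lemma 1 gives the second. ∎

## Appendix D. Proof of the Lower Bound

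Write $\rho=\rho_n$, $\varepsilon=\rho/300$ and $\zeta=e^{-n\varepsilon^2/Q}$. Since $\rho\ge K^{-1/2}$, a large enough constant $C$ ensures
$$\zeta\le\varepsilon/(K+2)^3. \tag{15}$$

### D.1 Step One: The Construction

The function $\sum_m\lambda_m\|w\|_{m,1}$ is convex in $w$ and linear in $\lambda$. Its maximum over distributions $\lambda$ with all $\lambda_m\le1/n$ is the average of the $n$ largest norms. By the minimax theorem and Lemma 1, one such $\lambda$ satisfies
$$\sum_m\lambda_m\|w\|_{m,1}\ge\rho/\sqrt3\qquad\text{for every distribution $w$ on }[K]. \tag{16}$$

Let $\mathcal B_m$ consist of the 1-blocks of agent $m$ together with the extra block $\{K+1\}$. Let $\mathcal I=\bigcup_m\mathcal B_m$, viewed as a set of intervals. Then $|\mathcal I|\le(K+1)^2$, and each $k\in[K+1]$ lies in at most $Q$ members of $\mathcal I$.

Draw independent uniform signs $v_{m,I}$ for all $m$ and $I\in\mathcal B_m$. Put $v_m(k)=v_{m,I}$ for $k\in I\in\mathcal B_m$, and $v_m(K+2)=0$. Each agent has actions $\pm1$. For $I\in\mathcal I$, define
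$$z_I(\boldsymbol a)=\sum_{m:\,I\in\mathcal B_m}\lambda_ma_mv_{m,I},\qquad\mu_I=\sum_{m:\,I\in\mathcal B_m}\lambda_m,\qquad\theta_I=\varepsilon\Big(\mu_I+\frac1Q\Big),$$
$$\psi_I(\boldsymbol a)=\mathbb I\{z_I(\boldsymbol a)>\theta_I\}\cdot\min\big\{1,\ e^{n\varepsilon(z_I(\boldsymbol a)-2\theta_I)}\big\}.$$

Given $\boldsymbol a$, let each interval $I$ *fire* independently with probability $\psi_I(\boldsymbol a)$. The level $\operatorname{lev}(\boldsymbol a)\in[K+2]$ is one plus the largest right endpoint of a fired interval, or $1$ if none fires. The rewards are
$$r_m(\boldsymbol a)=\frac{1+u_m(\boldsymbol a)}2,\qquad u_m(\boldsymbol a)=a_m\,\mathbb E\big[v_m(\operatorname{lev}(\boldsymbol a))\big].$$
The expectation is over the firings only. So once the signs are drawn, the rewards are deterministic and lie in $[0,1]$.

### D.2 Step Two: Two Properties of the Game

**Lemma 8.** *Every joint action satisfies $\sum_m\lambda_mu_m(\boldsymbol a)\le4\varepsilon$.*

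**Proof.** Suppose the level is $k\le K+1$. No interval $I$ containing $k$ has fired, so each has $\psi_I(\boldsymbol a)<1$ and hence $z_I(\boldsymbol a)<2\theta_I$. Since $\sum_{I\ni k}\mu_I=1$,
$$\sum_m\lambda_ma_mv_m(k)=\sum_{I\ni k}z_I(\boldsymbol a)\le2\sum_{I\ni k}\theta_I\le4\varepsilon .$$
At level $K+2$ the left side is zero. Average over the level. ∎

**Lemma 9.** *If $\boldsymbol a$ and $\boldsymbol a'$ differ in one coordinate, the laws of their levels are within total variation distance $4\varepsilon$.*

**Proof.** Each $z_I$ changes by at most $2/n$. If both values exceed $\theta_I$, then $\psi_I$ changes by a factor of at most $e^{2\varepsilon}$. Otherwise both values of $\psi_I$ are at most $e^{2\varepsilon-n\varepsilon\theta_I}\le e^{2\varepsilon}\zeta$. So
$$|\psi_I(\boldsymbol a)-\psi_I(\boldsymbol a')|\le(e^{2\varepsilon}-1)\psi_I(\boldsymbol a)+e^{2\varepsilon}\zeta .$$

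Order the intervals by decreasing right endpoint, and couple the firings with common uniform variables. Consider the first interval that fires for either action. The levels can differ only if it fires for exactly one of them. By (15), this has probability at most
$$\sum_I|\psi_I(\boldsymbol a)-\psi_I(\boldsymbol a')|\prod_{I'\text{ before }I}(1-\psi_{I'}(\boldsymbol a))\le(e^{2\varepsilon}-1)+|\mathcal I|e^{2\varepsilon}\zeta\le4\varepsilon .$$
∎

### D.3 Step Three: The Level Cannot Overtake the Episode

**Lemma 10.** *For any algorithm, with probability at least $1-2\varepsilon$, the output $\pi$ satisfies $\Pr_{\boldsymbol a\sim\pi}(\operatorname{lev}(\boldsymbol a)=K+2)\le1/4$.*

**Proof.** Fix the random seed of the algorithm. Consider a *truncated* interaction, in which the rewards of episode $k$ are computed with only the intervals satisfying $\max I<k$ allowed to fire. The level in episode $k$ is then at most $k$. So the reward of agent $m$ in episode $k$ depends only on the joint action $\boldsymbol a^k$, on the signs of intervals with $\max I<k$, and on $v_m(k)$.

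Let $[\alpha,\beta]$ be the block of agent $m$ that contains $k$. Since $N_m(\alpha,\beta)=0$, we have $k+d_m^k\ge\beta$. So if this reward is available when episode $t$ begins, then $\beta<t$.

By induction on $t$, the joint action $\boldsymbol a^t$ depends only on the signs of intervals with $\max I<t$. Likewise, the output does not depend on the signs of $\{K+1\}$.

Now let $\boldsymbol a$ be independent of the signs of $I$. We have $\sum_{m:I\in\mathcal B_m}\lambda_m^2\le\mu_I/n$ and $\theta_I^2\ge4\varepsilon^2\mu_I/Q$. If $\mu_I>0$, Hoeffding's inequality gives
$$\Pr\big(z_I(\boldsymbol a)>\theta_I\big)\le e^{-n\theta_I^2/(2\mu_I)}\le\zeta .$$
If $\mu_I=0$, this probability is zero.

Hence, except with probability $K(K+1)^2\zeta\le\varepsilon$, we have $\psi_I(\boldsymbol a^t)=0$ for all $t\in[K]$ and all $I$ with $\max I\ge t$. On this event the truncation changes no reward, so the true and truncated interactions coincide.

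Finally, the truncated output gives the set $\{\boldsymbol a:\psi_{\{K+1\}}(\boldsymbol a)>0\}$ expected mass at most $\zeta$. By Markov's inequality, this mass exceeds $1/4$ with probability at most $4\zeta\le\varepsilon$. Level $K+2$ is possible only on this set. ∎

### D.4 Step Four: Proof of Theorem 2

Let $\mathcal W=\{w\in\mathbb R_{\ge0}^{K+1}:\sum_kw_k\le1\}$. For $w\in\mathcal W$, put $\langle w,v_m\rangle=\sum_kw_kv_m(k)$ and $\|w\|_m^2=\sum_{I\in\mathcal B_m}w(I)^2$. The output depends on the signs, so we need a bound that is uniform in $w$.

**Lemma 11.** *With probability at least $1-\varepsilon$, every $w\in\mathcal W$ satisfies*
$$\sum_m\lambda_m|\langle w,v_m\rangle|\ge\frac12\sum_m\lambda_m\|w\|_m-3\varepsilon .$$

**Proof.** Khintchine's inequality gives $\mathbb E|\langle w,v_m\rangle|\ge\|w\|_m/2$. So it suffices to bound
$$Z=\sup_{w\in\mathcal W}\sum_m\lambda_m\big(\mathbb E|\langle w,v_m\rangle|-|\langle w,v_m\rangle|\big).$$

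The vectors $v_m$ are independent. Let $\sigma_m$ be further independent uniform signs. The contraction principle (Ledoux and Talagrand, 1991) states that $\mathbb E\sup_x\sum_m\sigma_m|x_m|\le\mathbb E\sup_x\sum_m\sigma_mx_m$ over any bounded set of vectors $x$. Symmetrization and contraction give
$$\mathbb EZ\le2\,\mathbb E\sup_{w\in\mathcal W}\sum_m\sigma_m\lambda_m\langle w,v_m\rangle=2\,\mathbb E\max_{k\in[K+2]}\sum_m\sigma_m\lambda_mv_m(k).$$

Since $\sum_m\lambda_m^2\le1/n$, the maximal inequality for sub-Gaussian variables and (15) give $\mathbb EZ\le2\sqrt{2\ln(K+2)/n}\le2\varepsilon$. Changing $v_m$ changes $Z$ by at most $\lambda_m$. By McDiarmid's inequality, $\Pr(Z>3\varepsilon)\le e^{-2n\varepsilon^2}\le\varepsilon$. ∎

Lemmas 10 and 11 hold together with probability at least $1-3\varepsilon\ge0.99$. On this event, let $w_k=\Pr_{\boldsymbol a\sim\pi}(\operatorname{lev}(\boldsymbol a)=k)$ for $k\in[K+1]$. Then $\sum_kw_k\ge3/4$.

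If $w_{K+1}\ge1/4$, then $\|w\|_m\ge1/4$ for every $m$. Otherwise $w([K])\ge1/2$, and (16) gives $\sum_m\lambda_m\|w\|_m\ge\rho/(2\sqrt3)$. In both cases,
$$\sum_m\lambda_m\|w\|_m\ge\rho/4 .$$

Let agent $m$ deviate to a constant action $y_m$ with $y_m\langle w,v_m\rangle=|\langle w,v_m\rangle|$. By Lemma 9,
$$\mathbb E_{\boldsymbol a\sim\pi}\,u_m(y_m,\boldsymbol a_{-m})\ge|\langle w,v_m\rangle|-8\varepsilon .$$
Average the agents' gains with the weights $\lambda$, and apply Lemmas 8 and 11. Since $r_m=(1+u_m)/2$,
$$2\,\text{CCE-gap}(\pi)\ge\frac\rho8-3\varepsilon-8\varepsilon-4\varepsilon=\frac{3\rho}{40}.$$
Hence $\text{CCE-gap}(\pi)\ge\rho/30$. ∎
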